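\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sd}{\mathcal{S}_{\mathrm{dir}}}
\newcommand{\Ss}{\mathcal{S}_{\mathrm{sym}}}
\newcommand{\Spos}{\mathcal{S}_{+}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Stability of Graph Neural Networks:\\ Exact Constants and the Number of Aggregations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability bounds for graph neural networks (GNNs) are usually sufficient conditions, assembled filter by filter. We give a necessary and sufficient condition, with the exact constant, for networks that alternate diffusions with Lipschitz maps at the nodes. On any family of graphs closed under disjoint unions, a network without redundant messages is stable with constant $C$ if and only if, in some Euclidean metric, its messages have gain at most $C$ and its output does not amplify noise added to them. On all directed, or all undirected, real-weighted graphs of norm at most one, this reduces without loss to two inequalities at a single node. For these two families we obtain three further results. First, a network with stability constant $C$, whatever its depth, lies within $8C/(K+1)$ of a network with $K$ aggregations, and this rate is optimal. Second, a network with $a$ aggregations that is $B$-Lipschitz in the signal has stability constant at most $aB$ on directed graphs and $a^2B$ on undirected graphs, and both bounds are attained. These are nonlinear forms of the theorems of Jackson, Bernstein and Markov. Third, every aggregation GNN factors through a linear filter bank with exactly the same stability constant.
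\end{abstract}

\section{Introduction}

Stability to deformations is one of the main explanations offered for the success of convolutional architectures~\cite{mallat}. For graph neural networks (GNNs) it means that a small change of the graph produces a proportionally small change of the output. The standard way to establish it is to restrict the frequency response of every filter and to accumulate the resulting bounds over the layers~\cite{gama,algnn,levie,schmidt}. This shows that certain networks are stable. It does not tell us which networks are stable, or what a network gives up in order to be stable.

Aggregation GNNs (Agg-GNNs)~\cite{arch} make these questions concrete. An Agg-GNN diffuses its input $a$ times and runs a Euclidean CNN on the values collected at each node. Parada-Mayorga, Wang, Gama and Ribeiro~\cite{agg} give stability constants of order $N\sqrt{a+1}$ on $N$ nodes, under Lipschitz conditions on the first CNN layer. They infer that the number of aggregations trades off against stability, and that later layers make up for the selectivity lost in the first one. An upper bound cannot settle either point. Both require a converse theorem for nonlinear networks.

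We prove such converses for a class that contains Agg-GNNs and selection GNNs of any depth and width. Our contributions are:
\begin{itemize}
\item[\textbf{(C1)}] An exact formula for the optimal size-independent stability constants (Theorem~\ref{thm:exact}), and its reduction to inequalities at one node (Theorem~\ref{thm:node}).
\item[\textbf{(C2)}] A factorization of every Agg-GNN through an equally stable linear filter bank (Theorem~\ref{thm:agg}).
\item[\textbf{(C3)}] Sharp relations, in both directions, between stability and the number of aggregations (Theorems~\ref{thm:jackson} and~\ref{thm:markov}).
\end{itemize}
For networks that are stable on all directed or all undirected real-weighted graphs, two implications stand out:
\begin{itemize}
\item[\textbf{(I1)}] Stability limits range. With stability constant $C$, about $C/\delta$ aggregations reproduce the network to accuracy $\delta$. No choice of depth, width or nonlinearity avoids this.
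\item[\textbf{(I2)}] Nonlinearities placed after the last diffusion cannot restore selectivity. On narrowband signals, a stable Agg-GNN is close to a pointwise map.
\end{itemize}

Section~\ref{sec:net} describes the architectures. Section~\ref{sec:stab} states the results, compares them with earlier work and proves them. Section~\ref{sec:ex} gives examples of sharpness, and Section~\ref{sec:disc} discusses the scope of the results.

\section{Networks Built from Aggregations}\label{sec:net}

\subsection{The Architecture}

A graph on $N$ nodes is represented by a shift operator $S\in\R^{N\times N}$. A signal is a matrix with one row per node, and maps between feature spaces act on signals row by row. We let the nodes receive their messages with additive noise, since this turns out to govern stability.

\begin{definition}[Network]
A network with $a$ aggregations consists of Lipschitz maps $\phi_1,\dots,\phi_a,\psi$ between Euclidean spaces, each vanishing at the origin. Its \emph{run} on a graph $S$, with input $X$ and noise $W=[W_1,\dots,W_a]$, is
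\[
U_k=\phi_k(X,V_1,\dots,V_{k-1}),\qquad V_k=SU_k+W_k,\qquad Y=\psi(X,V_1,\dots,V_a).
\]
We write $Y=\Phi(S,X;W)$ and $\Phi(S,X)=\Phi(S,X;0)$.
\end{definition}

Collecting the sent messages in $U\in\R^{N\times D}$ and the received ones in $V\in\R^{N\times D}$, the run is the unique solution of
\begin{equation}\label{eq:run}
U=\phi(X,V),\qquad V=SU+W,\qquad Y=\psi(X,V).
\end{equation}
The messages of the noiseless run are denoted by $U(S,X)$ and $V(S,X)$.

\subsection{Aggregation GNNs and Selection GNNs}

An Agg-GNN is the case $U_1=X$ and $U_k=V_{k-1}$, so that
\begin{equation}\label{eq:agg}
\Phi(S,X)=\psi(X,SX,\dots,S^aX).
\end{equation}
Here $\psi$ is the whole CNN stage. We take it to be shared by the nodes, so that the network is defined on graphs of every size. A selection GNN with $L$ layers, filters of degree $k$ and no node pooling is a network with $a=Lk$. Skip connections and multilayer perceptrons at the nodes are also covered.

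\subsection{Notation and Conventions}

We use $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ is the Frobenius norm for signals and the spectral norm for operators. For $R\succeq0$ we put $|u|_R^2=u^\T Ru$ and $\|U\|_R^2=\tr(URU^\T)$, so that $\|TU\|_R\le\|T\|\|U\|_R$. The letter $\Lambda$ denotes positive constants that may depend on the network and on parameters already fixed, but never on $N$, the graph or the signals. Two facts are used throughout:
\begin{itemize}
\item[(F1)] For $\|S\|\le2$, the triple $(U,V,Y)$ is $\Lambda$-Lipschitz in $(X,W)$ and vanishes at $(0,0)$. This follows by induction on $k$.
\item[(F2)] The noiseless run on $\tilde S$ is also the run on $S$ with noise $(\tilde S-S)U(\tilde S,X)$.
\end{itemize}

A \emph{family} $\cS$ is a nonempty set of real square matrices of norm at most one that is closed under direct sums. An example is the set of normalized adjacency matrices of all simple graphs. We write $\Sd$ for the family of all real matrices of norm at most one, $\Ss$ for the symmetric ones, and $\Spos$ for the entrywise nonnegative ones, symmetric or not. We call $\Sd$ and $\Ss$ the \emph{full} families.

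A network is \emph{reduced} on $\cS$ if the rows of the matrices $V(S,X)$, over all $S\in\cS$ and all $X$, span $\R^D$. If they satisfy a linear relation, one coordinate from the latest aggregation involved can be computed locally and need not be transmitted. Hence every network agrees on $\cS$ with a reduced network that has no more aggregations. Agg-GNNs are reduced on the full families, as one-node graphs show.

\section{Stability of Graph Neural Networks}\label{sec:stab}

\subsection{Perturbations and the Notion of Stability}

The perturbation model of~\cite{agg} is $\tilde S=S+T_0+T_1S$, where $T_0$ and $T_1$ are arbitrary matrices of small norm. We study the best constant for each of the two terms, uniformly in the size of the graph.

\begin{definition}[Stability Constants]
The additive and multiplicative stability constants of $\Phi$ on $\cS$ are
\[
C_0=\lim_{\epsilon\downarrow0}\,\sup\frac{\|\Phi(S+T,X)-\Phi(S,X)\|}{\|T\|\|X\|},\qquad
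C_1=\lim_{\epsilon\downarrow0}\,\sup\frac{\|\Phi(S+TS,X)-\Phi(S,X)\|}{\|T\|\|X\|},
\]
with suprema over $S\in\cS$, $X\ne0$ and $0<\|T\|\le\epsilon$. The \emph{global stability constant} $C_*$ and the \emph{signal gain} $B$ are the least numbers such that
\[
\|\Phi(\tilde S,X)-\Phi(S,X)\|\le C_*\|\tilde S-S\|\|X\|,\qquad
\|\Phi(S,X)-\Phi(S,X')\|\le B\|X-X'\|
\]
for all $S,\tilde S\in\cS$ of equal size and all inputs.
\end{definition}

All four numbers are finite by (F1) and (F2). The problem is to identify them.

\subsection{Stability Theorems}

Call a $D\times D$ matrix $R\succeq0$ a \emph{noise metric} if
\begin{equation}\label{eq:noise}
\|\Phi(S,X;W)-\Phi(S,X)\|\le\|W\|_R\qquad\text{for all }S\in\cS,\ X,\ W.
\end{equation}

\begin{theorem}\label{thm:exact}
Let $\cS$ be any family and let $\Phi$ be reduced on $\cS$. Then
\begin{equation}\label{eq:exact}
C_0=\min_R\ \sup_{S\in\cS,\,X\neq0}\frac{\|U(S,X)\|_R}{\|X\|},\qquad
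C_1=\min_R\ \sup_{S\in\cS,\,X\neq0}\frac{\|V(S,X)\|_R}{\|X\|},
\end{equation}
where the minima are over noise metrics.
\end{theorem}

Thus every stable network is stable for the same reason: its messages are small in a metric in which it tolerates noise. One metric serves for all graphs of all sizes. It follows that stability to small perturbations already controls large ones, and even controls changes in the number of nodes.

\begin{corollary}\label{cor:transfer}
In the setting of Theorem~\ref{thm:exact}, let $S,S'\in\cS$ have sizes $N$ and $N'$. Let $J\in\{0,1\}^{N'\times N}$ have at most one nonzero entry in each row. Then
\[
\|\Phi(S',JX)-J\Phi(S,X)\|\le C_0\|S'J-JS\|\|X\|.
\]
In particular $C_*\le C_0$, even when $\cS$ is a discrete set.
\end{corollary}

Formula~\eqref{eq:exact} still ranges over infinitely many graphs. On the full families the graph can be eliminated. A \emph{multiplier} is a real $D\times D$ matrix $M$ with $M+M^\T\succeq0$. For $\Sd$ we also require $M=M^\T$. Put
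\[
q_M(u,s)=(u+s)^\T M(u-s).
\]
If $S$ belongs to the family and $u_i,s_i$ are the rows of $U$ and $SU$, then
\begin{equation}\label{eq:positive}
\textstyle\sum_iq_M(u_i,s_i)\ge0 .
\end{equation}
Indeed, the sum is $\tr(MU^\T(I-S^2)U)$ when $S$ is symmetric, and $\|U\|_M^2-\|SU\|_M^2$ when $M$ is symmetric.

A \emph{node state} is any triple $(x,s,w)$ of an input vector and two vectors in $\R^D$. It determines $u=\phi(x,s+w)$ and $y=\psi(x,s+w)$. We write $\Delta$ for differences between two node states.

\begin{theorem}\label{thm:node}
Let $\Phi$ be reduced on a full family. Then $C_0=C_*$. This number is the infimum of the $C\ge0$ for which there exist $R\succeq0$, multipliers $M',M$ and $\Lambda>0$ such that
\begin{align}
|u|_R^2+q_{M'}(u,s)&\le C^2|x|^2&&\text{for every node state with }w=0,\label{eq:A}\\
|\Delta y|^2+q_M(\Delta u,\Delta s)&\le|\Delta w|_R^2+\Lambda|\Delta x|^2&&\text{for every pair of node states.}\label{eq:B}
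\end{align}
With $|s|_R^2$ in place of $|u|_R^2$ in~\eqref{eq:A}, the infimum is $C_1$.
\end{theorem}

\subsection{Stability of Aggregation GNNs}

A linear filter bank is a map $(S,X)\mapsto\sum_{k=1}^aS^kXH_k$. Its frequency response is $h(\lambda)=\sum_k\lambda^kH_k$. We say that it \emph{dominates} the Agg-GNN~\eqref{eq:agg} if
\[
|\psi(x,v)-\psi(x,v')|\le\Big|\sum_{k=1}^aH_k^\T(v_k-v_k')\Big|\qquad\text{for all }x,v,v'.
\]
The CNN stage then sees the graph only through the bank, and it is nonexpansive in the output of the bank.

\begin{theorem}\label{thm:agg}
Let $\Phi$ be an Agg-GNN on a full family and let $j\in\{0,1\}$. Then $C_j(\Phi)$ is the minimum of $C_j$ over the linear filter banks that dominate $\Phi$.
\end{theorem}

On one-node graphs, a minimizing bank satisfies $\|h'(\lambda)\|\le C_0$ if $j=0$ and $\|\lambda h'(\lambda)\|\le C_1$ if $j=1$, for $\lambda\in[-1,1]$. A Lipschitz or integral Lipschitz first layer is therefore necessary for stability, once the first layer is chosen correctly. The following consequence is the precise meaning of (I2).

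\begin{corollary}\label{cor:narrow}
Let $\Phi$ be an Agg-GNN with constant $C_0$ on $\Ss$. For all $S\in\Ss$, $\lambda\in[-1,1]$ and $X$,
\[
\|\Phi(S,X)-\psi(X,\lambda X,\dots,\lambda^aX)\|\le C_0\|(S-\lambda I)X\|.
\]
\end{corollary}

\subsection{Stability and the Number of Aggregations}

The next theorem is our main result. Its bound involves neither the depth nor the width of the network, and nothing is assumed about individual layers.

\begin{theorem}\label{thm:jackson}
Let $\cS$ be $\Ss$, $\Sd$ or $\Spos$, and let $\Phi$ be any network, with global stability constant $C_*$ on $\cS$. For every integer $K\ge0$ there is a network $\Psi$ with at most $K$ aggregations, each carrying at most $D$ features, such that
\begin{equation}\label{eq:jackson}
\|\Phi(S,X)-\Psi(S,X)\|\le\frac{8C_*}{K+1}\|X\|\qquad\text{for all }S\in\cS\text{ and all }X.
\end{equation}
\end{theorem}

In the other direction, a network with few aggregations that is robust to its input is automatically robust to its graph.

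\begin{theorem}\label{thm:markov}
Let $\Phi$ be any network with $a$ aggregations and signal gain $B$ on a full family. Then $C_*\le aB$ on $\Sd$, and $C_*\le a^2B$ on $\Ss$. In the symmetric case, if $\|S\|,\|\tilde S\|\le r<1$, then also
\[
\|\Phi(\tilde S,X)-\Phi(S,X)\|\le\frac{aB}{\sqrt{1-r^2}}\|\tilde S-S\|\|X\|.
\]
\end{theorem}

All proofs are in Section~\ref{sec:proofs}.

\subsection{Observations about the Stability Constants}

The number $B$ in Theorem~\ref{thm:markov} is the end-to-end gain. It can be arbitrarily smaller than the product of the gains of the layers. Section~\ref{sec:ex} shows that the factors $a$ and $a^2$ are attained, and that the number $8$ in~\eqref{eq:jackson} cannot be lowered below $2/\pi$.

Theorem~\ref{thm:node} makes the optimal constants computable, although they are defined by graphs of unbounded size. For a reduced ReLU network with rational weights, \eqref{eq:A} and~\eqref{eq:B} are semialgebraic conditions. By real quantifier elimination, $C_0$ and $C_1$ are computable algebraic numbers. We make no claim of efficiency.

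\subsection{Sketch of the Proofs}

\begin{itemize}
\item[(O1)] Weak edges coming from many copies of an auxiliary graph can deliver any prescribed noise. Disjoint unions add the costs of such constructions, so a separation argument produces a single metric $R$.
\item[(O2)] In a full family, the existence of a graph joining a list of node states depends only on their second moments. A second separation argument produces the multipliers.
\item[(O3)] After a linear change of variables, \eqref{eq:B} says that the node map is nonexpansive. We can then approach the output by a different iteration, whose error after $K$ diffusions does not depend on the depth of the original network.
\end{itemize}

\subsection{Comparison with Earlier Results}

The bounds in~\cite{agg,gama,algnn,levie,schmidt} are sufficient conditions. For one linear filter an exact theory is classical. Operator Lipschitz functions are characterized by a Hilbert space factorization of their divided differences, and in the self-adjoint case they obey commutator estimates with the same constant~\cite{ap}. Theorem~\ref{thm:exact} and Corollary~\ref{cor:transfer} are counterparts of these facts for nonlinear networks. Comparing graphs through $S'J-JS$ follows~\cite{levie}. The separation step is modeled on the Lindenstrauss--Pe{\l}czy\'nski and Kwapie\'n criterion for factoring through a Hilbert space~\cite[Ch.~2]{pisier}; see~\cite{chavez} for a Lipschitz version.

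Quadratic certificates are established tools for neural networks~\cite{hashemi} and distributed algorithms~\cite{svl}. Our multipliers are the $(D,G)$-scalings of robust control~\cite{dg}. Lemma~\ref{lem:lossless} adapts the lossless S-procedure of Megretski and Treil~\cite{mt}, with disjoint unions in the role of time shifts. The second-moment conditions behind it also appear in~\cite{bhg}.

For scalar frequency responses, Theorems~\ref{thm:jackson} and~\ref{thm:markov} correspond to the inequalities of Jackson, Bernstein and Markov~\cite{dl,be}. A nonlinear network has no frequency response and is not a polynomial in $S$, so those inequalities do not apply to it directly. Our iteration uses Minty's change of variables~\cite{minty}, a lossless junction as in wave digital filters~\cite{fettweis}, and Halpern's weights~\cite{halpern}. The last step in the proof of Theorem~\ref{thm:markov} is an argument of Sarantopoulos~\cite{saran}. We know of no earlier version of Theorems~\ref{thm:exact}--\ref{thm:markov} for nonlinear GNNs.

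\subsection{Proof of Theorems}\label{sec:proofs}

We use four lemmas, stated and proved in the Appendix.

\subsubsection{Proof of Theorem~\ref{thm:exact}}

Let $R$ be a noise metric and $\|T\|\le1$. By (F2) and (F1),
\[
\|\Phi(S+T,X)-\Phi(S,X)\|\le\|T\,U(S+T,X)\|_R\le\|T\|\big(\|U(S,X)\|_R+\Lambda\|T\|\|X\|\big).
\]
Hence $C_0$ is at most the supremum in~\eqref{eq:exact}.

For the converse, call a noiseless run on $S_0\in\cS$, with input $X_0$, \emph{spanning} if its received messages $V_0$ have rank $D$. Its sent messages $U_0$ then have rank $D$ too. Spanning runs exist because $\Phi$ is reduced and $\cS$ is closed under direct sums. For a symmetric $D\times D$ matrix $G$ define
\[
\rho(G)=\inf\{t\|X_0\|^2:\ t\ge0,\ (S_0,X_0)\text{ spanning},\ G\preceq tU_0^\T U_0\}.
\]
This function is finite and positively homogeneous, and it vanishes when $G\preceq0$. It is also subadditive. To see this, increase two admissible values of $t$ slightly to rationals $n_1/n$ and $n_2/n$, join $n_1$ copies of the first run with $n_2$ copies of the second, and take $t=1/n$. Similarly, joining $n$ copies of any noiseless run with one spanning run and letting $n\to\infty$ gives
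\begin{equation}\label{eq:rho}
\rho\big(U(S,X)^\T U(S,X)\big)\le\|X\|^2 .
\end{equation}

Fix $S\in\cS$, $X$ and $W$. Take a spanning run with $W^\T W\preceq tU_0^\T U_0$, and put $E=W(U_0^\T U_0)^{-1}U_0^\T$. Then $EU_0=W$ and $\|E\|^2\le t$. Apply the definition of $C_0$ to the graphs $S_n$, inputs $X_n$ and perturbations $T_n$ of Lemma~\ref{lem:plant}. Since $\|T_n\|\to0$ and $\|T_n\|\|X_n\|\to\|E\|\|X_0\|$, we obtain $\|\Phi(S,X;W)-\Phi(S,X)\|\le C_0\sqrt t\,\|X_0\|$. Therefore
\begin{equation}\label{eq:key}
\|\Phi(S,X;W)-\Phi(S,X)\|^2\le C_0^2\,\rho(W^\T W).
\end{equation}
The left side and the matrix $W^\T W$ are both additive under disjoint unions. Lemma~\ref{lem:mo} gives a symmetric $R$ such that $\tr(RG)\le C_0^2\rho(G)$ for all $G$, and such that the left side of~\eqref{eq:key} is at most $\tr(RW^\T W)$. Taking $G\preceq0$ shows that $R\succeq0$, so $R$ is a noise metric. By~\eqref{eq:rho}, $\|U(S,X)\|_R\le C_0\|X\|$.

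For $C_1$, the noise in the first step is $TS\,U(S+TS,X)$, which differs from $T\,V(S,X)$ by at most $\Lambda\|T\|^2\|X\|$. In the converse, replace $U$ and $U_0$ by $V$ and $V_0$, and use part (b) of Lemma~\ref{lem:plant}. \qed

\subsubsection{Proof of Corollary~\ref{cor:transfer}}

Let $(U,V,Y)$ be the noiseless run on $S$. The matrix $J$ commutes with row-wise maps that vanish at zero. Hence $(JU,JV,JY)$ is the run on $S'$ with input $JX$ and noise $(JS-S'J)U$. Apply~\eqref{eq:noise} with a minimizing $R$. \qed

\subsubsection{Proof of Theorem~\ref{thm:node}}

In Lemma~\ref{lem:plant} take $\kappa_n=1/(1+\|T_n\|)$. Both $\kappa_nS_n$ and $\kappa_n(S_n+T_n)$ belong to the full family. Comparing them proves~\eqref{eq:key} with $C_*$ in place of $C_0$. The preceding proof then gives $C_0\le C_*$, and Corollary~\ref{cor:transfer} gives equality.

The same graphs yield two more facts. Given a noise $W'$, choose a spanning run and $E$ with $EU_0=W'$. On $\kappa_n(S_n+T_n)$, apply~\eqref{eq:noise} with noise $W-W'$ on the first $N$ nodes, or apply the definition of $B$ to inputs that differ only on these nodes. In the limit, for every noise metric $R$,
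\begin{align}
\|\Phi(S,X;W)-\Phi(S,X;W')\|&\le\|W-W'\|_R,\label{eq:two}\\
\|\Phi(S,X;W')-\Phi(S,X';W')\|&\le B\|X-X'\|.\label{eq:sig}
\end{align}

Suppose that \eqref{eq:A} and~\eqref{eq:B} hold. In any run, the rows of $(X,SU,W)$ are node states. Summing~\eqref{eq:A} over a noiseless run and using~\eqref{eq:positive} gives $\|U\|_R\le C\|X\|$. Summing~\eqref{eq:B} over two runs with the same graph and input shows that $R$ is a noise metric. Hence $C_0\le C$. This argument uses~\eqref{eq:B} only for $\Delta x=0$.

Conversely, let $R_0$ be a minimizer in~\eqref{eq:exact}, let $\eta>0$, and put $R=(1+\eta)R_0$. Stack any $N$ node states as the rows of $(X,Z,W)$, with associated $U$ and $Y$. By~\eqref{eq:run}, for \emph{every} $S\in\cS$ of size $N$ they form the run on $S$ with noise $W+Z-SU$. If $W=0$, then (F1) gives
\[
\|U\|_{R_0}\le C_0\|X\|+\Lambda\|Z-SU\|.
\]
For two such lists, \eqref{eq:two} and (F1) give
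\[
\|\Delta Y\|\le\|\Delta W\|_{R_0}+\Lambda\|\Delta X\|+\Lambda\|\Delta Z-S\Delta U\|.
\]
Squaring with $(b+c)^2\le(1+\eta)b^2+(1+1/\eta)c^2$, we get
\begin{align*}
\|U\|_R^2-(1+\eta)^2C_0^2\|X\|^2&\le\Lambda\|Z-SU\|^2,\\
\|\Delta Y\|^2-\|\Delta W\|_R^2-\Lambda\|\Delta X\|^2&\le\Lambda\|\Delta Z-S\Delta U\|^2 .
\end{align*}
The left sides are sums over the nodes. Lemma~\ref{lem:lossless}, applied to states and then to pairs of states, gives \eqref{eq:A} and~\eqref{eq:B} with $C=(1+\eta)C_0$. The proof for $C_1$ is the same, with the norm of $Z$ in place of the norm of $U$. \qed

\subsubsection{Proof of Theorem~\ref{thm:agg} and Corollary~\ref{cor:narrow}}

A dominating bank clearly has constant at least $C_j(\Phi)$. Conversely, fix $C>C_j(\Phi)$ and take $R,M',M$ from Theorem~\ref{thm:node}. Consider two node states with $\Delta x=0$, and put $e=\Delta w$ and $\delta=\Delta s+\Delta w$. In an Agg-GNN, $\Delta u=\Sigma\delta$, where $\Sigma\delta=(0,\delta_1,\dots,\delta_{a-1})$. So~\eqref{eq:B} reads
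\[
|\psi(x,v+\delta)-\psi(x,v)|^2\le|e|_R^2-q_M(\Sigma\delta,\delta-e)\qquad\text{for all }x,v,\delta,e.
\]
The right side is thus a nonnegative quadratic form in $(\delta,e)$. Its minimum over $e$ is a nonnegative quadratic form in $\delta$, which we write as $|\sum_kH_k^\T\delta_k|^2$ with $D$ output features. The resulting bank dominates $\Phi$. It has the same messages as $\Phi$, so it satisfies the same inequality~\eqref{eq:A}. By construction it satisfies~\eqref{eq:B} for $\Delta x=0$. Its constant is therefore at most $C$.

Finally, $C_j$ is a norm on the finite-dimensional space of these banks, since it bounds $h'$ or $\lambda h'$ on $[-1,1]$ and $h(0)=0$. Letting $C\downarrow C_j(\Phi)$ and passing to a convergent subsequence gives a minimizer.

For the corollary, take the minimizer for $j=0$, whose response is $C_0$-Lipschitz on $[-1,1]$. Let $\hat x_i$ be the rows of $X$ in an orthonormal eigenbasis of $S$, with eigenvalues $\lambda_i$. By domination, the square of the left side is at most
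\[
\textstyle\sum_i|(h(\lambda_i)-h(\lambda))^\T\hat x_i|^2\le C_0^2\sum_i(\lambda_i-\lambda)^2|\hat x_i|^2=C_0^2\|(S-\lambda I)X\|^2 .
\]
\qed

\subsubsection{Proof of Theorem~\ref{thm:jackson} for $\Sd$ and $\Spos$}

We construct an acyclic graph that is close to a doubly stochastic one. Let $m=\lfloor K/2\rfloor+1$. Arrange $n$ vertices in layers $t=1,\dots,2m-1$ of sizes $n_t=\min(t,2m-t)^2$. Put $A_{ij}=1/\max(n_{t-1},n_t)$ when $i$ is in layer $t$ and $j$ is in layer $t-1$, and $A_{ij}=0$ otherwise.

The vector $\alpha=\mathbf1-A\mathbf1$ equals $(2t-1)/t^2$ on each layer $t\le m$ and vanishes on the other layers. Hence $\mathbf1^\T\alpha=m^2$ and $|\alpha|^2\le4m$. The vector $\alpha'=\mathbf1-A^\T\mathbf1$ is its mirror image. It follows that $\hat A=A+\alpha\alpha'^\T/m^2$ is doubly stochastic and that
\[
\|\hat A-A\|\le4/m\le8/(K+1).
\]
Both $A$ and $\hat A$ are nonnegative with norm at most one, so $A\otimes S$ and $\hat A\otimes S$ belong to $\cS$. Since $\hat A\mathbf1=\mathbf1$,
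\[
\Phi(\hat A\otimes S,\mathbf1\otimes X)=\mathbf1\otimes\Phi(S,X).
\]
Define $\Psi(S,X)$ as the mean of the $n$ blocks of $\Phi(A\otimes S,\mathbf1\otimes X)$. Taking the mean has norm $n^{-1/2}$, and $\|\mathbf1\otimes X\|=n^{1/2}\|X\|$. The definition of $C_*$ now gives~\eqref{eq:jackson}.

It remains to count aggregations. On $A\otimes S$, all blocks in layer $t$ carry the same messages $U^{(t)},V^{(t)}$, and
\[
V^{(1)}=0,\qquad U^{(t)}=\phi(X,V^{(t)}),\qquad V^{(t+1)}=\frac{n_t}{\max(n_t,n_{t+1})}\,SU^{(t)}.
\]
So $\Psi=\sum_t(n_t/n)\,\psi(X,V^{(t)})$ is a network with $2m-2\le K$ aggregations. \qed

\subsubsection{Proof of Theorem~\ref{thm:jackson} for $\Ss$}

The acyclic graph above is not symmetric, so the hypothesis says nothing about it. We use Theorem~\ref{thm:node} instead. We may assume that $\Phi$ is reduced. If $C_*=0$, take $\Psi=\psi(X,0)$. Assume from now on that $C_*>0$.

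\emph{Step 1: normalization.} Take \eqref{eq:A} and~\eqref{eq:B} with $C<\frac32C_*$. For two node states,
\[
|\Delta u_k|^2\le\Lambda\Big(|\Delta x|^2+|\Delta w|^2+\sum_{j<k}|\Delta s_j|^2\Big).
\]
Hence, for a sufficiently small $\theta>0$,
\[
\sum_k\theta^k\big(|\Delta u_k|^2-|\Delta s_k|^2\big)\le\Lambda\big(|\Delta x|^2+|\Delta w|^2\big).
\]
Adding a small multiple of this to~\eqref{eq:B} makes $M+M^\T\succ0$ and $R\succ0$. By (F1), we still have $\|U(S,X)\|_R\le\frac32C_*\|X\|$. From here on we use only~\eqref{eq:run} and~\eqref{eq:B}, so we may change coordinates in $\R^D$ and assume that $R=I$.

\emph{Step 2: a nonexpansive node map.} Take $\beta$ and $\Gamma$ from Lemma~\ref{lem:wave}. Give each node state the coordinates $\zeta=\beta u+s$ and $\xi=u+\beta s$. Then~\eqref{eq:B} becomes
\begin{equation}\label{eq:nonexp}
|\Delta y|^2+|\Delta\xi|_\Gamma^2\le|\Delta\zeta|_\Gamma^2+|\Delta w|^2+\Lambda|\Delta x|^2 .
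\end{equation}
So $(x,w,\zeta)\mapsto(y,\xi)$ is well defined and nonexpansive for these Euclidean norms. By Kirszbraun's theorem~\cite{kirs}, a nonexpansive map from a subset of one Euclidean space into another extends nonexpansively to the whole space. Let $G$ be such an extension. It vanishes at the origin.

\emph{Step 3: the new network.} Let $\beta$ act on signals row by row, so that it commutes with $S$. Put $c_t=t/(t+1)$ and $p_{-1}=\xi_{-1}=0$. Given signals $w_0,\dots,w_K$, define for $t=0,\dots,K$
\begin{equation}\label{eq:iter}
p_t=c_t(\xi_{t-1}-\beta Sp_{t-1}),\qquad \zeta_t=Sp_t+c_t\beta p_{t-1},\qquad (Y_t,\xi_t)=G(X,w_t,\zeta_t).
\end{equation}
Take all $w_t=0$ and set
\[
\Psi(S,X)=\frac{\sum_{t=0}^K(t+1)^2Y_t}{\sum_{t=0}^K(t+1)^2}.
\]
Since $p_0=0$, the only diffusions are $Sp_1,\dots,Sp_K$. Thus $\Psi$ is a network with $K$ aggregations.

\emph{Step 4: a trajectory with exact output.} Let $(U,V,Y)$ be the noiseless run of $\Phi$ on $(S,X)$. Run~\eqref{eq:iter} a second time, marked with bars, choosing $\bar w_t=\beta U+V-\bar\zeta_t$ once $\bar\zeta_t$ has been computed. The rows of $(X,V-\bar w_t,\bar w_t)$ are node states with messages $U$, output $Y$ and $\zeta$-coordinate $\bar\zeta_t$. Therefore
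\[
\bar Y_t=Y,\qquad \bar\xi_t-\beta\bar\zeta_t=(I-\beta^2)U .
\]
For $t\ge1$, substitute $S\bar p_{t-1}=\bar\zeta_{t-1}-c_{t-1}\beta\bar p_{t-2}$ into the first equation of~\eqref{eq:iter}. This gives
\[
(t+1)\bar p_t=t(I-\beta^2)U+(t-1)\beta^2\bar p_{t-2}.
\]
In terms of $e_t=(t+1)(\bar p_t-U)$, we have
\[
e_{-1}=0,\qquad e_0=-U,\qquad e_t=\beta^2e_{t-2}-(I+\beta^2)U .
\]
The matrix $\beta^2$ is symmetric, and each of its eigenvalues $\mu$ lies in $[-1,0]$, so that $|\mu|+|1+\mu|=1$. Induction on each eigenspace gives $\|e_t\|\le\|U\|$. The second equation of~\eqref{eq:iter} and $V=SU$ now give
\begin{equation}\label{eq:small}
(t+1)\bar w_t=\beta U-Se_t-\beta e_{t-1},\qquad\text{so}\qquad(t+1)\|\bar w_t\|\le3\|U\| .
\end{equation}

\emph{Step 5: comparison.} Let $\Delta$ denote differences between the two trajectories, and let $\Theta=(I-S^2)^{1/2}$. The first two equations of~\eqref{eq:iter} imply
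\[
\begin{bmatrix}\Delta\zeta_t\\ \Theta\Delta p_t\end{bmatrix}
=c_t\begin{bmatrix}S&\Theta\\ \Theta&-S\end{bmatrix}
\begin{bmatrix}\Delta\xi_{t-1}\\ \beta\Theta\Delta p_{t-1}\end{bmatrix}.
\]
The block matrix is orthogonal, and $\beta$ does not increase $|\cdot|_\Gamma$. Put $\mathcal E_t=(t+1)^2(\|\Delta\xi_t\|_\Gamma^2+\|\Theta\Delta p_t\|_\Gamma^2)$, so that $\mathcal E_{-1}=0$. Summing~\eqref{eq:nonexp} for $G$ over the nodes, we obtain
\[
(t+1)^2\|Y_t-Y\|^2+\mathcal E_t\le\mathcal E_{t-1}+(t+1)^2\|\bar w_t\|^2 .
\]
Sum over $t$ and use~\eqref{eq:small}. By convexity of the squared norm and $\sum_{t=0}^K(t+1)^2\ge(K+1)^3/3$,
\[
\|\Psi(S,X)-Y\|^2\le\frac{27\|U\|^2}{(K+1)^2}.
\]
Since $\|U\|\le\frac32C_*\|X\|$ and $\frac32\sqrt{27}<8$, this proves~\eqref{eq:jackson}. \qed

\subsubsection{Proof of Theorem~\ref{thm:markov}}

We may assume that $\Phi$ is reduced. Fix $b>B$. For two lists of node states with $w=0$, \eqref{eq:sig} and (F1) give $\|\Delta Y\|\le B\|\Delta X\|+\Lambda\|\Delta Z-S\Delta U\|$. Squaring and applying Lemma~\ref{lem:lossless} as before, we find a multiplier $M$ with
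\begin{equation}\label{eq:gain}
|\Delta y|^2+q_M(\Delta u,\Delta s)\le b^2|\Delta x|^2
\end{equation}
for all pairs of such states. Let $(U,V,Y)$ and $(\tilde U,\tilde V,\tilde Y)$ be the noiseless runs on $S$ and $\tilde S=S+E$ with input $X$. Then
\begin{equation}\label{eq:diff}
\tilde V-V=\tilde S(\tilde U-U)+EU .
\end{equation}
It suffices to prove the bounds with $b$ in place of $B$.

\emph{Directed graphs.} Here $q_M(u,s)=|u|_M^2-|s|_M^2$. Let $\nu_k(u)$ be the minimum of $|u'|_M^2$ over the vectors $u'$ that agree with $u$ in the first $k$ blocks. These quadratic forms increase from $\nu_0=0$ to $\nu_a=|\cdot|_M^2$, so $\nu_k-\nu_{k-1}=|\cdot|_{P_k}^2$ with $P_k\succeq0$. The blocks $u_1,\dots,u_k$ do not depend on $s_k,\dots,s_a$. Minimizing over the latter in~\eqref{eq:gain} gives
\begin{equation}\label{eq:causal}
\nu_k(\Delta u)\le\nu_{k-1}(\Delta s)+b^2|\Delta x|^2 .
\end{equation}
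Sum this over the nodes, comparing the run on $S$ with the zero run. Since $\|V\|_{P_j}\le\|U\|_{P_j}$, we get $\|U\|_{P_k}\le b\|X\|$ for every $k$.

Put $\epsilon=b\|E\|\|X\|$, $d_k=\|\tilde U-U\|_{P_k}$ for $k\le a$, and $d_{a+1}=\|\tilde Y-Y\|$. By~\eqref{eq:diff}, $\|\tilde V-V\|_{P_k}\le d_k+\epsilon$. Now compare the two runs, using~\eqref{eq:causal} for $k\le a$ and~\eqref{eq:gain} for $k=a+1$:
\[
\sum_{j\le k}d_j^2\le\sum_{j<k}(d_j+\epsilon)^2,\qquad\text{that is,}\qquad d_k^2\le\sum_{j<k}(2d_j\epsilon+\epsilon^2).
\]
Induction gives $d_k\le(k-1)\epsilon$. The case $k=a+1$ is the claim.

\emph{Undirected graphs.} Let $\mathcal A$ be the set of linear maps $(x,s)\mapsto(u,y)$ in which $u_k$ does not depend on $s_k,\dots,s_a$, and which satisfy $|y|^2+q_M(u,s)\le b^2|x|^2$. This set is closed, and it is convex because the left side is convex in $(u,y)$. By~\eqref{eq:gain} it contains the Jacobian of $(\phi,\psi)$ wherever that exists, which is almost everywhere. Consequently, for any two states there is $A\in\mathcal A$ with $\Delta(u,y)=A\,\Delta(x,s)$. To obtain it, mollify $(\phi,\psi)$, average the Jacobian along the segment between the states, and pass to a convergent subsequence.

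Choose $A_1,\dots,A_{2N}\in\mathcal A$ so that, at each node $i$,
\[
A_i(x_i,v_i)=(u_i,y_i),\qquad A_{N+i}(0,\tilde v_i-v_i)=(\tilde u_i-u_i,\tilde y_i-y_i).
\]
Let $P(Q)$ be the output of the linear network on $2N$ nodes that has map $A_i$ at node $i$, shift $Q$, input $X$ on the first $N$ nodes, and input zero on the rest. It is a polynomial of degree at most $a$ in $Q$. By~\eqref{eq:positive}, $\|P(Q)\|\le b\|X\|$ for $Q\in\Ss$. Put
\[
Q_0=\begin{bmatrix}S&0\\0&\tilde S\end{bmatrix},\qquad Q_1=\begin{bmatrix}0&E\\E&0\end{bmatrix}.
\]
At $Q_0$ the first $N$ nodes send $U$ and the others send zero. On the last $N$ nodes, the derivatives of the messages in the direction $Q_1$ therefore solve the same triangular linear system as the differences in~\eqref{eq:diff}. Hence $\tilde Y-Y$ is the lower block of the derivative $P'(Q_0)[Q_1]$.

Suppose that $E\ne0$ and $\|Q_0\|\le r<1$. The ellipse $Q_0\cos\vartheta+\sqrt{1-r^2}\,(Q_1/\|E\|)\sin\vartheta$ lies in $\Ss$. Along it, $P$ is a trigonometric polynomial of degree at most $a$. Bernstein's inequality $\|f'\|_\infty\le a\|f\|_\infty$ for such polynomials gives
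\[
\|P'(Q_0)[Q_1]\|\le ab\|E\|\|X\|/\sqrt{1-r^2}.
\]
If only $\|Q_0\|\le1$, this estimate applies to $tQ_0$ with $r=|t|<1$. The map $t\mapsto P'(tQ_0)[Q_1]$ is a polynomial of degree at most $a-1$. For such polynomials, Schur's inequality states that $\sup|f(t)|\le a\sup\sqrt{1-t^2}\,|f(t)|$ on $[-1,1]$. This gives the factor $a^2$. Both classical inequalities are in~\cite[Sec.~5.1]{be}, and they extend to vector values by taking inner products with unit vectors. \qed

\section{Examples}\label{sec:ex}

\subsection{Sharpness of Theorems~\ref{thm:jackson} and~\ref{thm:markov}}

The filter $S^aX$ has $B=1$ on $\Sd$. The Chebyshev filter of degree $a$ has $B=1$ on $\Ss$. Their frequency responses have derivatives $a$ and $a^2$ at $\lambda=1$, so both bounds on $C_*$ in Theorem~\ref{thm:markov} are attained.

For Theorem~\ref{thm:jackson}, note that the response of a network with $K$ aggregations to an impulse vanishes beyond distance $K$. On $\Sd$ and $\Spos$, the filter $S^{K+1}X$ has $C_*=K+1$ and moves a unit impulse $K+1$ steps along a directed path. Every approximation with $K$ aggregations thus has error at least $1=C_*/(K+1)$.

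On $\Ss$ we use perfect state transfer on the hypercube~\cite{pst}. Let $n=K+1$ and $S=\frac1n\sum_{j=1}^n\sigma_j$, where $\sigma_j$ flips the $j$th coordinate of $\{0,1\}^n$. Let $h(\lambda)=\cos(\pi n(\lambda-1)/2)$. Since $e^{i\pi\sigma_j/2}=i\sigma_j$, we have $h(S)=\sigma_1\cdots\sigma_n$, which moves an impulse to distance $K+1$. The estimate $\|e^{itS}-e^{it\tilde S}\|\le|t|\|S-\tilde S\|$ for symmetric matrices gives $C_*\le\pi n/2$. The Taylor polynomials of $h$ are networks, and they have the same two properties up to an arbitrarily small error, because the Taylor coefficients satisfy $\sum_kk|h_k|<\infty$. So no constant below $2/\pi$ is valid in~\eqref{eq:jackson}.

\subsection{A Nonlinearity before the Diffusion}

Corollary~\ref{cor:narrow} separates Agg-GNNs from selection GNNs. The two-layer selection GNN $\Phi(S,x)=S\max(x,0)$ has $C_0=1$. Let $S$ be half the adjacency matrix of the four-cycle and let $x=(1,0,-1,0)^\T$, so that $Sx=0$. Then $\Phi(S,x)=(0,\frac12,0,\frac12)^\T$, whereas $\Phi(0,x)=0$. This network responds to the graph within a single frequency, and it satisfies no bound of the form $\|\Phi(S,x)-\Phi(\lambda I,x)\|\le C\|(S-\lambda I)x\|$.

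\section{Discussion and Conclusions}\label{sec:disc}

Stability to perturbations of the graph is equivalent, with the same constant, to tolerance of noise in the messages. On the full families it can be decided at a single node. The trade-off between stability and aggregations suggested in~\cite{agg} holds there for every network of Section~\ref{sec:net}. Few aggregations and bounded signal gain imply stability, and stability implies that few aggregations suffice. Compensation by later layers, on the other hand, is limited by Corollary~\ref{cor:narrow} unless a nonlinearity precedes a diffusion.

The scope of the results should be kept in mind. Theorem~\ref{thm:exact} holds on any family, including sparse unweighted graphs, with perturbations that are arbitrary matrices as in~\cite{agg}. Theorem~\ref{thm:jackson} covers directed graphs with nonnegative weights. Its symmetric case and the other theorems use constants taken over graphs with weights of both signs. We do not know whether Theorem~\ref{thm:jackson} remains true when stability is assumed only on graphs that are both undirected and nonnegative. The approximating network saves rounds of communication, but a round may carry as many features as all the original rounds together. Attention mechanisms and other nonlinear functions on the edges are outside our model.

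\appendices
\section{Auxiliary Results}

The first lemma is the Mazur--Orlicz form of the Hahn--Banach theorem~\cite{mo}, stated with integer multiplicities.

\begin{lemma}\label{lem:mo}
Let $\rho$ be a real-valued sublinear function on a finite-dimensional space $\mathcal V$. Let $f:\Omega\to\R$ and $g:\Omega\to\mathcal V$ satisfy $\sum_if(\omega_i)\le\rho(\sum_ig(\omega_i))$ for all finite lists in $\Omega$, with repetitions allowed. Then there is a linear functional $\ell\le\rho$ with $f\le\ell\circ g$.
\end{lemma}

\begin{proof}
Since $\rho$ is homogeneous and continuous, the hypothesis extends to sums with real weights $t_i\ge0$. The function
\[
\rho'(v)=\inf\Big\{\rho\Big(v+\sum_it_ig(\omega_i)\Big)-\sum_it_if(\omega_i)\Big\},
\]
with the infimum over all such sums, is sublinear and satisfies $-\rho(-v)\le\rho'(v)\le\rho(v)$. Choose a linear $\ell\le\rho'$. Then $\ell(-g(\omega))\le\rho'(-g(\omega))\le-f(\omega)$.
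\end{proof}

\begin{lemma}\label{lem:plant}
Let $S$ and $S_0$ have sizes $N$ and $N_0$ and carry inputs $X$ and $X_0$. Let $U_0,V_0$ be the noiseless messages on $(S_0,X_0)$, and let $E\in\R^{N\times N_0}$. Let $(S_n,X_n)$ be the disjoint union of $(S,X)$ and $n$ copies of $(S_0,X_0)$, and put
\[
T_n=\frac1n\begin{bmatrix}0&\mathbf1_n^\T\otimes E\\ \mathbf1_n\otimes E^\T&0\end{bmatrix},\qquad\text{so that}\qquad\|T_n\|=\frac{\|E\|}{\sqrt n}.
\]
Add a fixed noise $W$ on the first $N$ nodes, and let $\kappa_n\to1$. The output on these nodes converges
\begin{itemize}
\item[(a)] to $\Phi(S,X;W+EU_0)$ when the shift is $\kappa_n(S_n+T_n)$;
\item[(b)] to $\Phi(S,X;W+EV_0)$ when the shift is $(I+T_n)S_n$.
\end{itemize}
\end{lemma}

\begin{proof}
All copies carry the same messages. Each run therefore reduces to a run on $N+N_0$ nodes, with respective shifts
\[
\kappa_n\begin{bmatrix}S&E\\E^\T/n&S_0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}S&ES_0\\E^\T S/n&S_0\end{bmatrix}.
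\]
Runs depend continuously on the shift. In the limit, the last $N_0$ nodes perform their noiseless run. The first $N$ nodes receive the additional term $EU_0$ in case (a), and $ES_0U_0=EV_0$ in case (b).
\end{proof}

\begin{lemma}\label{lem:lossless}
Let $\cS$ be a full family, and let $f:\Omega\to\R$ and $u,s:\Omega\to\R^D$ be functions on a set $\Omega$. Suppose that
\[
\textstyle\sum_{i=1}^Nf(\omega_i)\le\Lambda\|Z-SU\|^2
\]
for every list $\omega_1,\dots,\omega_N$ and every $S\in\cS$ of size $N$, where $U$ and $Z$ have rows $u(\omega_i)$ and $s(\omega_i)$. Then $f+q_M(u,s)\le0$ on $\Omega$ for some multiplier $M$.
\end{lemma}

\begin{proof}
For $\Ss$, let $\mathcal V=\R^{D\times D}$ and $\gamma(u,s)=(u+s)(u-s)^\T$. For $\Sd$, let $\mathcal V$ be the symmetric matrices and $\gamma(u,s)=uu^\T-ss^\T$. In both cases $q_M=\langle M,\gamma\rangle$ for $M\in\mathcal V$, and every element of $\mathcal V$ is a finite sum of values of $\gamma$. Hence
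\[
\rho(G)=\inf\Big\{\sum_j|u_j'|^2:\ G+\sum_j\gamma(u_j',s_j')=0,\ \ u_j',s_j'\in\R^D\Big\}
\]
is finite and sublinear. Also $\rho(vv^\T)=0$, because $\gamma(0,v)=-vv^\T$.

Take a list, let $G$ be the sum of its values of $\gamma$, and take any pairs $(u_j',s_j')$ admissible for $\rho(G)$. Append them as rows to $U$ and $Z$, obtaining $\hat U$ and $\hat Z$. For $\Sd$ we have $\hat U^\T\hat U=\hat Z^\T\hat Z$, so $\hat Z=\hat S\hat U$ for an orthogonal matrix $\hat S$. For $\Ss$, the column spaces of $\hat U+\hat Z$ and $\hat U-\hat Z$ are orthogonal. The symmetric orthogonal matrix $\hat S$ that fixes the first space and negates its orthogonal complement again satisfies $\hat Z=\hat S\hat U$.

In both cases, the leading $N\times N$ block $S$ of $\hat S$ lies in $\cS$, and $\|Z-SU\|^2\le\sum_j|u_j'|^2$. Therefore $\sum_if(\omega_i)\le\Lambda\rho(G)$. Lemma~\ref{lem:mo} gives $\ell=-\langle M,\cdot\rangle\le\Lambda\rho$ with $f\le-q_M(u,s)$. Finally, $v^\T Mv=-\ell(vv^\T)\ge0$, so $M$ is a multiplier.
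\end{proof}

\begin{lemma}\label{lem:wave}
If $M+M^\T\succ0$, there exist $\Gamma\succ0$ and a skew-symmetric matrix $\beta$ with $\|\beta\|\le1$ such that, for all $u$ and $s$,
\[
q_M(u,s)=|u+\beta s|_\Gamma^2-|\beta u+s|_\Gamma^2,\qquad|\beta u|_\Gamma\le|u|_\Gamma .
\]
\end{lemma}

\begin{proof}
Write $M=PO$ with $P\succ0$ and $O$ orthogonal. If $Ov=\omega v$ with $v\ne0$, then $v^*Mv=\omega\,v^*Pv$, so $\operatorname{Re}\omega>0$. Hence $\beta=(I+O)^{-1}(I-O)$ is well defined and skew-symmetric. Its eigenvalues $(1-\omega)/(1+\omega)$ have modulus less than one. By polarization,
\begin{align*}
4q_M(u,s)&=|(u+s)+O(u-s)|_P^2-|(u+s)-O(u-s)|_P^2\\
&=|(I+O)(u+\beta s)|_P^2-|(I+O)(\beta u+s)|_P^2 .
\end{align*}
Take $\Gamma=\frac14(I+O)^\T P(I+O)$. The inequality follows from $q_M(u,0)\ge0$.
\end{proof}

\end{document}
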